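# INTERPOLATING SPLINES WITH DATA-CHOSEN KNOTS AND THE SIZE OF A SUFFICIENT SUMMARY OF A LOG-CONCAVE SAMPLE

Claude

*Autonomous unpublished manuscript*

A sample of size $n$ from an arbitrary log-concave density on the line is to be replaced by two of its observations, which fix the origin and the unit, and a possibly randomized message of $B$ bits. It is shown that, for large $n$ and $1\le B\le n^{1/3}$, the least Le Cam deficiency of such a summary has exact order
$$\min\{1,\;n^{2/5}B^{-3/2}\}.$$
Hence asymptotically sufficient summaries exist if and only if $B/n^{4/15}\to\infty$. The order is attained by rounded linear spline statistics whose knots are chosen from the data. Suppose instead that the knots are $K\le n^{2/5}$ order statistics of prescribed ranks, and that the sample distribution function and its integral are kept exactly at the knots. The least deficiency then has order $\min\{1,n^{1/2}K^{-3/2}\}$, and the threshold rises to $n^{1/3}$.

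## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations from a density $f$, with joint law $P_f$ and sample distribution function $F_n$. The histospline of Boneva, Kendall and Stefanov [4] is the derivative of a spline which interpolates $F_n$ at a few knots. Wahba [15] showed, for $m\le 3$ and certain $p$, that about $n^{1/(2m+1-2/p)}$ equi-spaced knots give the best rate for the mean square error at a point when $f^{(m)}\in\mathcal L_p$. She went on to knots placed at order statistics [16].

Such an estimate is also a reduction of the data, since what happens between the knots is discarded. In this paper we ask how many knots are needed, and where, if nothing is to be lost for *any* statistical purpose. We also ask whether some other reduction could do better than a spline.

We answer these questions for the class $\mathcal F$ of all log-concave densities on the line. Here $(\log f)''$ is a measure of one sign, so that $\mathcal F$ is a shape-constrained counterpart of the case $m=2$, $p=1$ of [15]. Nothing is assumed about the support, location, scale or further smoothness of $f$.

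The loss from keeping only a statistic $S$ is measured by Le Cam's deficiency [10],
$$\delta(S)=\inf\ \sup_{f\in\mathcal F}\ \|\mathcal L_f(X^*)-P_f\|. \tag{1.1}$$
The infimum is over all rules, not involving $f$, for drawing an artificial sample $X^*$ given $S$, and $\|P-P'\|=\sup_A|P(A)-P'(A)|$. If $\delta(S)<\varepsilon$, every procedure based on the sample can be imitated from $S$, with a change of risk below $\varepsilon$ for every loss with values in $[0,1]$. A sequence of statistics is *asymptotically sufficient* if its deficiency tends to zero.

A finite message cannot record an unrestricted location and scale. We therefore define a *$B$-bit summary* to be a statistic $(X_1,X_2,T)$, where $T$ is a possibly randomized function of the whole sample with at most $2^B$ values. Let $\delta_n(B)$ be the infimum of (1.1) over all $B$-bit summaries. The main theorem is that, for large $n$,
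$$\delta_n(B)\asymp\min\{1,\;n^{2/5}B^{-3/2}\},\qquad 1\le B\le n^{1/3}, \tag{1.2}$$
with absolute constants. The critical size is thus $n^{4/15}$, with no logarithmic factor.

This exponent may be compared with three others.

* Standardized log-concave densities have Hellinger entropy of order $\varepsilon^{-1/2}$ [6], [8]. An estimate with the optimal Hellinger rate $n^{-2/5}$ can therefore be stored in $O(n^{1/5})$ bits.
* For the same reason, any number of bits of larger order than $n^{1/4}$ will name a density within $o(n^{-1/2})$ of a standardized $f$. Samples from the two densities are asymptotically indistinguishable. By (1.2), summarizing the sample takes more bits, by a power of $n$, than naming the density which produced it.
* Knots at order statistics of prescribed ranks have threshold $n^{1/3}$ (Section 4). This is Wahba's optimum number of knots for $m=2$, $p=1$. Choosing the knots adaptively gains a power of $n$.

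The closest earlier work known to us is as follows. Weiss [17] and Reiss ([13], Chapter 10) proved approximate sufficiency of sparse sets of order statistics under regularity conditions. Carter [5] and Mariucci [11] proved it for bin counts, when the density (relative to a known measure) is smooth and bounded away from zero. These results concern particular summaries, and their hypotheses do not cover $\mathcal F$. Hayashi and Tan [7] minimized the length over all summaries in regular $k$-parameter families. They found $(k/2)\log n$ to first order, whether or not the encoder knows the parameter. Zhu and Lafferty [18] found the number of bits needed for minimax estimation on Sobolev ellipsoids. We know of no earlier determination of the size of a sufficient summary for a shape-constrained class.

Several devices in the proof are borrowed. Spline statistics are sufficient for log-spline families [14]. The counting of knots follows Birman and Solomjak [3], and each half of the sample serves as a pilot for the other, as in Nussbaum [12]. The lower bound adapts the index problem of communication complexity [9], and (3.7) below is a familiar inequality in communication-limited estimation [1].

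We do not evaluate the constants or consider computational cost.

## 2. Explicit description of the summary, and outline of the proof

Throughout, $n$ is large and $c,C$ are positive absolute constants which may change from line to line. Write $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$. For $f\in\mathcal F$ let $\kappa_f=-(\log f)''$, a nonnegative measure on the interior of the support. If $s$ is the chord of $\log f$ over an open interval $I$, then
$$0\le\log f-s\le\kappa_f(I)\,|I|\quad\text{on }I. \tag{2.1}$$

We use two published results.

**(A)** (Kim and Samworth [8].) The log-concave densities with mean 0 and variance 1 are all bounded by $Ce^{-c|x|}$. For $0<\varepsilon\le1$ they have a Hellinger $\varepsilon$-net with at most $\exp(C\varepsilon^{-1/2})$ members.

**(B)** (Birgé [2].) For any finite set $\mathcal N$ of densities there is an estimate $\hat q\in\mathcal N$, based on $n'$ observations, with the following property. For every density $f$ and $y\ge1$, with probability at least $1-e^{-y}$,
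$$H^2(f,\hat q)\le C\Big(\min_{q\in\mathcal N}H^2(f,q)+\frac{\log|\mathcal N|+y}{n'}\Big).$$

*Normalization.* Replace $X_i$, $i\ge3$, by $(X_i-X_1)/(X_2-X_1)$. Given $X_1,X_2$, these form a sample from a log-concave density. By (A), with probability at least $1-C/n$ that density lies in
$$\mathcal F_n=\{f\in\mathcal F:\ |\text{mean}|\le n^2,\ \ n^{-1}\le\text{standard deviation}\le n\}.$$
It is therefore enough to encode $n-2$ observations from $f\in\mathcal F_n$. Split them into two nearly equal halves $\mathbf x$ and $\mathbf y$.

*The pilot.* Take the net in (A) with $\varepsilon=n^{-2/5}$. Let $\mathcal N\subset\mathcal F_n$ consist of the affine images of its members with mean and standard deviation on a grid of mesh $n^{-3}$. For a standardized log-concave $g$, both $g(x)$ and $xg(x)$ have total variation at most $C$. Moving the mean and standard deviation to the grid thus changes a density by at most $Cn^{-2}$ in $\mathcal L_1$. Hence $\mathcal N$ is a $Cn^{-2/5}$-net of $\mathcal F_n$, and $\log|\mathcal N|\le Cn^{1/5}$. By (B), the estimate $q=\hat q$ computed from either half satisfies
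$$H^2(f,q)\le C_0n^{-4/5} \tag{2.2}$$
with probability at least $1-1/n$.

*The knots.* Fix $q\in\mathcal N$. Let $Q$ denote both its distribution function and its measure, and put
$$\bar Q=\min(Q,1-Q),\qquad \rho=\bar Q/q .$$
Call an open interval $I$ in the support *flat* if
$$|I|\le\tfrac18\inf_I\rho\qquad\text{and}\qquad\kappa_q(I)^2\,|I|^2\,Q(I)\le1/n .$$
Let $\ell(x)$ be the supremum of the radii of flat intervals centered at $x$. Define
$$t_0=Q^{-1}(n^{-3/4}),\qquad t_{k+1}=t_k+\ell(t_k)/4,$$
and stop at the first $\nu$ with $Q(t_\nu)\ge1-n^{-3/4}$. Write $I_k=[t_k,t_{k+1}]$ and $R=[t_0,t_\nu]$.

*The spline statistics.* Choose an integer $L$ such that $d=2^Ln^{1/5}$ satisfies
$$n^{4/15}\le d\le n^{1/3}. \tag{2.3}$$
For $0\le l\le L$, cut each $I_k$ into $2^l$ equal parts. Let $\mathcal S_l$ be the space of continuous linear splines on $R$ with these knots, extended by zero outside $R$. Take functions $\psi_{lj}$, orthonormal in $\mathcal L_2(q)$, such that those with first index at most $l$ span $\mathcal S_l$. For a half-sample $\mathbf x$ put
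$$Z_{lj}=n^{-1/2}\sum_i\Big(\psi_{lj}(x_i)-\int\psi_{lj}\,q\Big).$$
These numbers are equivalent to the linearly binned counts at the finest knots.

Round each $Z_{lj}$, independently and without bias, to one of the two neighboring multiples of $\Delta_l$, where
$$\Delta_0=1/n,\qquad\Delta_l=4^{\,l-L}\quad(1\le l\le L).$$
Call the result $\hat Z_{lj}$.

*The message.* Cut the complement of $R$ into intervals of length $n^{-3}$, called tail cells. Let $T_q(\mathbf x)$ consist of $\hat q(\mathbf x)$, the numbers $\hat Z_{lj}$, and the list, with multiplicities, of the tail cells occupied by $\mathbf x$. The message is
$$\big(T_{\hat q(\mathbf y)}(\mathbf x),\ T_{\hat q(\mathbf x)}(\mathbf y)\big). \tag{2.4}$$

*The reconstruction.* Let $k_q(t\mid\mathbf x)$ be the probability that $T_q(\mathbf x)=t$. The decoder reads both pilots from (2.4). For a half encoded as $t$ with pilot $q$, it draws a new half-sample with Lebesgue density proportional to $k_q(t\mid\cdot)$. This function has bounded support, and it has positive integral for every $t$ of positive probability.

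*Outline.* The exponent $4/15$ arises as follows. The function $\log f$ may have $n^{1/5}$ corners, each with a change of slope of order $n^{-1/5}$. The sample cannot locate them more precisely than their spacing. A linear spline with mesh $h$ misses each corner by about $n^{-2/5}h^3$ in squared $\mathcal L_2$ norm. The total, $n^{-1/5}h^3$, must be $o(1/n)$, which requires $1/h\gg n^{4/15}$.

Section 3.1 shows that, with the knots above, no density near the pilot is worse than this. Section 3.2 shows that a bounded average number of bits per knot is enough. Section 3.3 shows that every encoder must pay for all the positions at which the corners might lie.

## 3. Proof of the main theorem

### 3.1. Bounds on the interpolation error

**LEMMA 1.** *The number of knots satisfies $\nu\le Cn^{1/5}$, and $Q(I_k)\ge cn^{-5/6}$ for every $k$. Let $I_k^*$ be the interval concentric with $I_k$ and three times as long. Each $I_k^*$ lies in a flat interval, $q$ varies on it by a factor of at most $C$, and no point belongs to more than $C$ of the $I_k^*$.*

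PROOF. See Appendix.

**LEMMA 2.** *Let $f\in\mathcal F_n$ and $q\in\mathcal N$ satisfy (2.2). Then $|\log(f/q)|\le C$ and $|\log f|\le C\log n$ on $R$. If $s_l\in\mathcal S_l$ interpolates $\log f$ at its knots, then*
$$\int_R(\log f-s_l)^2\,q\le C\,8^{-l}n^{-4/5},\qquad 0\le l\le L. \tag{3.1}$$

PROOF. See Appendix.

The knots in Lemma 2 depend only on $q$. So although $f$ cannot be estimated to within $n^{-1/2}$, the data do identify a small spline space which approximates $\log f$ that well.

### 3.2. Bounds on the reconstruction error and the length of the message

We need an approximate form of the factorization theorem.

**LEMMA 3.** *Let $X$ have density $p$, and let $T$ take countably many values, with conditional probabilities $k(t\mid x)$ integrable in $x$. Suppose that*
$$p(x)=g(t)\,e^{D(x,t)}\qquad\text{whenever }k(t\mid x)>0,$$
*where $g\ge0$ and $D$ is bounded. Given $T$, draw $X^*$ with density proportional to $k(T\mid\cdot)$. Then*
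$$2\|\mathcal L(X^*)-\mathcal L(X)\|^2\le E\,D(X,T)+\log E\,e^{-D(X,T)}.$$

PROOF. For each $t$ of positive probability, the conditional law of $X^*$ has density $e^{-D}/E[e^{-D}\mid T=t]$ with respect to that of $X$. The Kullback–Leibler divergence of the latter from the former is
$$E[D\mid T=t]+\log E[e^{-D}\mid T=t].$$
Average over $t$ and apply the inequalities of Jensen and Pinsker. ∎

**LEMMA 4.** *Fix $f\in\mathcal F_n$ and $q\in\mathcal N$ satisfying (2.2). Let $\mathbf x$ be a half-sample from $f$, and let $\mathbf x^*$ be reconstructed from $T_q(\mathbf x)$. Then*
$$\|\mathcal L(\mathbf x^*)-\mathcal L(\mathbf x)\|\le Cn^{2/5}d^{-3/2}.$$

PROOF. Let $\tilde f$ equal $f$ on $R$ and equal the average of $f$ on each tail cell. The function $f$ has total variation at most $Cn$, so $\int|f-\tilde f|\le Cn^{-2}$. At a cost of $C/n$ we may suppose that $\mathbf x$ is drawn from $\tilde f$.

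Write $s_L=\sum\theta_{lj}\psi_{lj}$. Let $r=\log f-s_L$ on $R$ and $r=0$ elsewhere, so that $r\ge0$. The factors $\tilde f(x_i)$ with $x_i\notin R$ are determined by $T_q(\mathbf x)$. Also $\sum_is_L(x_i)$ differs from $\sqrt n\sum\theta_{lj}Z_{lj}$ by a constant. Hence Lemma 3 applies with
$$D=\sum_ir(x_i)-\sqrt n\sum_{l,j}\theta_{lj}(\hat Z_{lj}-Z_{lj}).$$
Given $\mathbf x$, the rounding errors are independent and centered, and lie in intervals of length $\Delta_l$. Hoeffding's lemma and $e^{-r}-1+r\le r^2/2$ give
$$ED+\log Ee^{-D}\le\frac n2\int_Rr^2f+\frac n8\sum_l\Delta_l^2\sum_j\theta_{lj}^2. \tag{3.2}$$

By Lemma 2 the first term is at most $Cn^{1/5}8^{-L}$. For $l\ge1$, concavity gives $s_{l-1}\le s_L\le\log f$ on $R$. Therefore
$$\sum_j\theta_{lj}^2\le\int_R(s_L-s_{l-1})^2q\le C\,8^{-l}n^{-4/5}.$$
These levels contribute to (3.2) at most
$$Cn^{1/5}\sum_{l=1}^L16^{\,l-L}8^{-l}\le Cn^{1/5}8^{-L}.$$
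Level 0 contributes at most $C(\log n)^2/n$, since $|s_L|\le C\log n$. Finally, $n^{1/5}8^{-L}=n^{4/5}d^{-3}$, which is at least $n^{-1/5}$ by (2.3) and so absorbs the smaller terms. ∎

**LEMMA 5.** *There is a prefix code, depending only on $q$, $n$ and $L$, such that under the hypotheses of Lemma 4 the length of $T_q(\mathbf x)$ is at most $Cd$ with probability at least $1-C/d$.*

PROOF. See Appendix.

**PROPOSITION 1.** *For $1\le B\le n^{1/3}$, $\ \delta_n(B)\le Cn^{2/5}B^{-3/2}$.*

PROOF. The bound is trivial unless $B$ exceeds a large multiple of $n^{4/15}$. In that case choose $L$ so that (2.3) holds and $d$ is within a factor 2 of a sufficiently small fixed multiple of $B$. Send (2.4), with the two pilots first, if it takes fewer than $B$ bits. Otherwise send a failure symbol. Each pilot is independent of the half which it is used to encode. By (2.2) and Lemma 5, failure has probability at most $C/d\le Cn^{2/5}d^{-3/2}$.

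Now ignore the limit on length. The reconstruction satisfies $\hat q(\mathbf x^*)=\hat q(\mathbf x)$ almost surely, because $\hat q(\mathbf x)$ is part of $T_q(\mathbf x)$. Encoding and decoding therefore amount to the composition of two Markov kernels,
$$(\mathbf x,\mathbf y)\longmapsto(\mathbf x^*,\mathbf y)\longmapsto(\mathbf x^*,\mathbf y^*).$$
Each kernel keeps one half, computes its pilot, and uses that pilot to encode and reconstruct the other half.

Apply either kernel to a true sample and condition on the half which it keeps. By (2.2) and Lemma 4, it changes the joint law by at most $Cn^{2/5}d^{-3/2}+1/n$. Markov kernels contract total variation, so the composition changes the law by at most twice this amount. Undoing the normalization and restoring $X_1,X_2$ adds at most $C/n$. ∎

### 3.3. The lower bound

**LEMMA 6.** *Given $a_0,A>0$, there are $\lambda_0,c_0>0$ with the following property. Let $f$ and $f(1+u)$ belong to $\mathcal F$, let $U=\sum_iu(X_i)$, and let $0<\lambda\le\lambda_0$. Suppose that*
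$$n\int u^2f\le A\lambda^2,\qquad\sup|u|\le A\lambda .$$
*If a possibly randomized statistic $S$ satisfies $E_f\operatorname{Var}_f(U\mid S)\ge a_0\lambda^2$, then $\delta(S)\ge c_0\lambda$.*

PROOF. See Appendix.

**PROPOSITION 2.** *For $1\le B\le n^{1/3}$, $\ \delta_n(B)\ge c\min\{1,n^{2/5}B^{-3/2}\}$.*

PROOF. Fix a summary $S=(X_1,X_2,T)$. A large constant $C_1$ and a small constant $\alpha\le1/8$ will be chosen later. Until then, the other constants do not depend on them.

*Hidden corners.* Let $J=\lceil n^{1/5}\rceil$. Let $N$ be the least multiple of $2J$ which is at least $\max(n^{4/15},C_1B)$, and put $h=1/N$. Cut $[0,1]$ into $J$ equal blocks and $N$ equal cells. Call a cell *eligible* if it lies in the left half of its block.

Let $a=(a_1,\dots,a_J)$ select one eligible cell from each block. List the $4J$ endpoints of these cells and of their mirror images in the centers of their blocks. Define
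$$f_a(x)\ \propto\ \exp\Big(-\frac\alpha J\sum_{t\text{ in the list}}|x-t|\Big),\qquad0\le x\le1,$$
and write $P_a$ for the law of the sample. This density is log-concave, it lies between $1/2$ and $2$, and its logarithm is affine on every cell.

Because of the mirror images, changing $a_j$ leaves the exponent unchanged outside block $j$. Inside that block it changes the exponent by at most $4\alpha/J^2$. If $a$ and $a'$ differ in one block, it follows that $H^2(f_a,f_{a'})\le C\alpha^2J^{-5}$, and hence
$$\|P_a-P_{a'}\|\le C\alpha. \tag{3.3}$$

For a cell $I=[t,t+h]$ let
$$\Lambda_I(x)=\big(|x-t|+|x-t-h|-2|x-t-h/2|\big)/h,$$
the tent of height 1 on $I$. Put
$$\gamma=\frac{\alpha h}J,\qquad\lambda^2=n\gamma^2Jh=\frac{\alpha^2n}{JN^3}\le\alpha^2. \tag{3.4}$$
Adding $\gamma\Lambda_{a_j}$ to $\log f_a$ merges the two corners at the ends of $a_j$ into one corner at its midpoint. So for every $\epsilon\in\{0,1\}^J$ the density
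$$f_{a,\epsilon}\ \propto\ f_a\exp\Big(\gamma\sum_j\epsilon_j\Lambda_{a_j}\Big)$$
is log-concave.

Write $f_{a,\epsilon}=f_a(1+u)$. Then $n\int u^2f_a\le8\lambda^2$ and $|u|\le2\gamma\le2\lambda$. Since the cells are disjoint,
$$U=\text{const}+\beta\gamma\sum_j\epsilon_jY_{a_j},\qquad Y_I=\sum_i\frac{e^{\gamma\Lambda_I(X_i)}-1}{\gamma}, \tag{3.5}$$
where $1/2\le\beta\le1$.

*Side information.* Within each cell, pair the observations with index at least 3 in the order of their indices. Let $V$ record $X_1$, $X_2$, the cell of every observation, the sum of every pair, and all unpaired observations. Under $P_a$, given $V$, the pairs are independent and each is uniform on a segment. This conditional law does not depend on $a$.

Put $\xi_I=(Y_I-E[Y_I\mid V])/\sqrt{nh}$. Let $G$ be the event that no cell contains more than $4nh$ observations. It is determined by $V$, and $P_a(G^c)$ is smaller than any power of $1/n$. Given $V$, the $\xi_I$ are independent and centered. On $G$, Hoeffding's lemma gives
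$$E[e^{\theta\cdot\xi}\mid V]\le e^{4|\theta|^2}\qquad\text{for all }\theta\in\mathbb R^N .$$

We also have, for every $a$ and $I$,
$$E_a\big[1_G\operatorname{Var}(\xi_I\mid V)\big]\ge c_1. \tag{3.6}$$
To see this, rescale the cell to $[-1,1]$. A pair $(x,y)$ contributes $2-\max(|x+y|,|x-y|)+O(\gamma)$ to $Y_I$. Given $x+y$, the difference $x-y$ is uniform between $\pm(2-|x+y|)$. The contribution therefore has conditional variance at least $c$ when $|x+y|\le1/2$. The expected number of such pairs is at least $cnh$, and the contribution of $G^c$ is negligible.

*What the message can explain.* Condition on a value of $V$ in $G$. Let $p_t$ be the probability that $T=t$, and let $\mu_t=E[\xi\mid V,T=t]$. Jensen's inequality gives $p_te^{\theta\cdot\mu_t}\le e^{4|\theta|^2}$. Taking $\theta=\mu_t/8$, we get $|\mu_t|^2\le16\log(1/p_t)$. Thus
$$\sum_tp_t|\mu_t|^2\le16B\log2 . \tag{3.7}$$

Define
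$$v_I=1_G\,E[\operatorname{Var}(\xi_I\mid V,T)\mid V].$$
This is a function of $V$ alone, the same for all $a$, and $0\le v_I\le8$. By (3.6) and (3.7), if $C_1$ is large enough, then for every $a$
$$\frac2N\sum_{I\text{ eligible}}E_av_I\ \ge\ c_1-\frac{CB}N\ \ge\ \frac{c_1}2 . \tag{3.8}$$

*Choice of the two densities.* Draw $a$ uniformly, fix $j$, and obtain $a'$ by redrawing $a_j$ independently. By (3.3),
$$E_av_{a_j}\ge E_{a'}v_{a_j}-C\alpha,$$
and $a_j$ is independent of $a'$. Average over $j$, $a$ and $a'$, and use (3.8). For small $\alpha$ we find an $a$ such that
$$\sum_jE_a\operatorname{Var}(Y_{a_j}\mid V,T)\ge c_1Jnh/4 .$$

For a positive semidefinite matrix $\Sigma$, the average of $\epsilon'\Sigma\epsilon$ over $\epsilon\in\{0,1\}^J$ is at least $\frac14\operatorname{tr}\Sigma$. By (3.5), some $\epsilon$ therefore gives
$$E_a\operatorname{Var}(U\mid S)\ \ge\ E_a\operatorname{Var}(U\mid V,T)\ \ge\ c\gamma^2Jnh=c\lambda^2 .$$
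Fix $\alpha$ so small that Lemma 6 applies. Then $\delta(S)\ge c\lambda$, and (3.4) completes the proof. ∎

### 3.4. Final result

Propositions 1 and 2, together with the fact that $\delta_n(B)$ is nonincreasing in $B$, give the main theorem.

**THEOREM 1.** *Let $\delta_n(B)$ be the least deficiency, over the class of all log-concave densities on the line, of a summary consisting of $X_1$, $X_2$ and a possibly randomized message of $B$ bits. There are absolute constants $c,C,n_0>0$ such that, for $n\ge n_0$ and integers $1\le B\le n^{1/3}$,*
$$c\min\{1,n^{2/5}B^{-3/2}\}\ \le\ \delta_n(B)\ \le\ C\min\{1,n^{2/5}B^{-3/2}\}.$$
*For any sequence $B_n$, asymptotically sufficient $B_n$-bit summaries exist if and only if*
$$B_n/n^{4/15}\to\infty .$$

The lower bound uses only densities on $[0,1]$ with values between $1/2$ and $2$. The exponent is therefore not caused by tails or by unknown support.

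## 4. Knots at order statistics of prescribed ranks

Fix in advance a set of at most $K$ ranks. For each rank $r$ in it, keep the order statistic $X_{(r)}$ and the partial sum $\sum_{i\le r}X_{(i)}$, without rounding. This amounts to keeping $F_n$ and $\int_{-\infty}^xF_n$ at the knots $X_{(r)}$. Let $\delta_n^{\rm rank}(K)$ be the least deficiency (1.1) over all such sets of ranks.

**THEOREM 2.** *For large $n$ and $1\le K\le n^{2/5}$, with absolute constants,*
$$\delta_n^{\rm rank}(K)\asymp\min\{1,n^{1/2}K^{-3/2}\}.$$
*In particular, $\delta_n^{\rm rank}(K_n)\to0$ if and only if $K_n/n^{1/3}\to\infty$.*

PROOF. *Upper bound.* We may suppose that $K\ge n^{1/3}$. Keep all ranks up to $2n^{1/4}$, and the rank $\lceil n/2\rceil$. For each power of two $w\in[n^{1/4},n/2]$, keep the ranks $w,w+k_w,w+2k_w,\dots$ up to $\min(2w,n/2)$, where
$$k_w=\lceil C_2w^{3/4}n^{1/4}/K\rceil\ge n^{3/80}.$$
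With each rank $r$ keep also $n+1-r$. If the constant $C_2$ is large, at most $K$ ranks are kept.

Given the knots, the observations in each gap $I$ form a sample from $f$ restricted to $I$, independently over the gaps. Replace this restricted density by the one proportional to $e^s$, where $s$ is the chord of $\log f$ over $I$. By (2.1) and the calculation used for (3.2), the Kullback–Leibler cost is at most $\frac12\kappa_f(I)^2|I|^2$ per observation.

Let $F$ be the true distribution function. By Chernoff's bounds, with probability at least $1-1/n$, every gap associated with any $w$ has probability at most $2k_w/n$ and lies where $\min(F,1-F)\asymp w/n$. Apply (A.2) of the Appendix to $f$, separately in the two tails. These gaps have length at most $C\rho k_w/w$, and their total curvature is at most $C/\rho$. The whole cost is thus at most
$$C\sum_w\frac{k_w^3}{w^2}\le\frac{Cn^{3/4}}{K^3}\sum_ww^{1/4}\le\frac{Cn}{K^3}.$$

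After the replacement, the observations in a gap are uniformly distributed given their sum, whatever $f$ may be. Reconstruct them from this conditional law, and permute the sample at random. By Pinsker's inequality the error is at most $Cn^{1/2}K^{-3/2}+2/n$.

*Lower bound.* Put $h=1/[16(\max(K,n^{1/3})+1)]$. On $[0,1]$ let
$$f\propto\exp(-\alpha|x-t|-\alpha|x-t-h|),\qquad f(1+u)\propto fe^{\gamma\Lambda_I},$$
where $I=[t,t+h]$, $\gamma=\alpha h$ and $\alpha\le1/8$. Both densities are log-concave. Put $\lambda^2=\gamma^2nh$, so that $\lambda\le\alpha$.

Some open subinterval of $[1/4,3/4]$ of length $1/[2(K+1)]$ contains none of the numbers $r/n$. By continuity, choose $t$ so that $F(t)$ is its midpoint. By Hoeffding's inequality, the event $G$ that no knot falls in $I$ has probability at least $1-4e^{-cn/K^2}$.

Pair the observations in $I$ as before. Let $V$ record the indices and sums of the pairs, and all other observations. Then $G$ is determined by $V$, and on $G$ the summary $S$ is a function of $V$. The proof of (3.6) gives
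$$E\operatorname{Var}(U\mid S)\ge E[1_G\operatorname{Var}(U\mid V)]\ge c\lambda^2 .$$
Again $n\int u^2f\le8\lambda^2$ and $|u|\le2\lambda$. For a small fixed $\alpha$, Lemma 6 gives $\delta(S)\ge c(nh^3)^{1/2}$. ∎

## APPENDIX

We first record some elementary properties of a log-concave density $q$, and then prove Lemmas 1, 2, 5 and 6.

If $(\log q)'(x)=b>0$, then $q(y)\le q(x)e^{b(y-x)}$, and so $Q(x)\le q(x)/b$. Negative slopes are treated in the same way. Hence, almost everywhere in the support,
$$|(\log q)'|\le1/\rho=|(\log\bar Q)'|,\qquad|\rho'|\le2. \tag{A.1}$$
Since $\bar Q$ is unimodal, it follows that on any interval where $\bar Q$ varies by a bounded factor,
$$q\text{ and }\rho\text{ vary by bounded factors, and the total mass of }\kappa_q\text{ is at most }C/\rho. \tag{A.2}$$

Let $W(x)=[x-\rho(x)/4,\,x+\rho(x)/4]$. By (A.1), $\rho\ge\rho(x)/2$ on the part of $W(x)$ inside the support. There $\log q$ and $\log\bar Q$ stay within $1/2$ of their values at $x$. In particular $\bar Q$ cannot reach zero, so $W(x)$ lies in the interior of the support.

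**Proof of Lemma 1.** Subintervals of flat intervals are flat. Hence $\ell$ is Lipschitz with constant 1, and $0<\ell\le\rho/16$. Write $\ell_k=\ell(t_k)$.

The interval $I_k^*=[t_k-\ell_k/4,\,t_k+\ell_k/2]$ lies in a flat interval and in $W(t_k)$. On it, $\ell_k/2\le\ell\le3\ell_k/2$. So if $x\in I_k^*$, then $I_k$ has length at least $\ell(x)/6$ and lies within $C\ell(x)$ of $x$. This bounds the overlap of the $I_k^*$.

The interval $B_k=(t_k-2\ell_k,\,t_k+2\ell_k)$ lies in $W(t_k)$ and is not flat. With $u=\bar Q(t_k)$ and $\rho=\rho(t_k)$, we therefore have
$$\ell_k\ge\rho/64\qquad\text{or}\qquad\big(\rho\,\kappa_q(B_k)\big)^2(\ell_k/\rho)^3\ge\frac c{nu}. \tag{A.3}$$
Since $\rho\kappa_q(B_k)\le C$ and $nu\ge1$, both cases give $\ell_k/\rho\ge c(nu)^{-1/3}$. Hence
$$Q(I_k)\ge c(u^2/n)^{1/3}\ge cn^{-5/6}.$$

To count the knots, consider a zone on one side of the median in which $u\le\bar Q\le2u$, where $u$ is a power of $1/2$ and $nu\ge1$. By (A.2), $\rho$ is comparable there to a constant $\rho_0$, and the zone has length at most $C\rho_0$. The number of its knots with $2^{-i-1}<\ell_k/\rho_0\le2^{-i}$ is thus at most $C2^i$.

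When $i$ exceeds a constant, these knots satisfy the second alternative in (A.3). For fixed $i$ their intervals $B_k$ have bounded overlap, and the union of these intervals has curvature at most $C/\rho_0$. Their number is therefore also at most $C(nu)^{1/2}2^{-3i/2}$.

Summing the smaller of the two bounds over $i$ gives $C(nu)^{1/5}$. Summing over the zones gives $\nu\le Cn^{1/5}$. ∎

**Proof of Lemma 2.** Fix $k<\nu$ and write $\rho=\rho(t_k)$. Where $f/q\notin[1/4,4]$ we have $(\sqrt f-\sqrt q)^2\ge q/4$. The part of $W(t_k)$ where this happens has length at most
$$CH^2(f,q)/q(t_k)\le Cn^{-1/20}\rho .$$
So every subinterval of $W(t_k)$ of length $\rho/32$ contains a point at which $|\log f-\log q(t_k)|\le2$.

Measure position from $t_k$ in units of $\rho/32$, and take such points in $[-8,-7]$, $[-6,-5]$ and $[7,8]$. On $[-4,4]$, the concave function $\log f$ lies above the chord through the last two points and below the line through the first two. Hence $|\log(f/q)|\le C$ on this interval, which contains $I_k^*$.

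By (A.1), $\log q$ varies by at most $C\log n$ on $R$. Since $q\in\mathcal F_n$, we have $q\le Cn$, and Chebyshev's inequality gives $|R|\le Cn^2$. As $Q(R)\ge1/2$, it follows that $|\log q|\le C\log n$ on $R$. The same bound then holds for $\log f$.

Take a smooth $\chi\ge0$, supported in $I_k^*$ and equal to 1 on $I_k$, with $|\chi''|\le C|I_k|^{-2}$. For any affine function $g$,
$$\kappa_f(I_k)\le\int\chi\,d\kappa_f=-\int\chi''\,(\log f-g)\le C|I_k|^{-3/2}\Big(\int_{I_k^*}(\log f-g)^2\Big)^{1/2}.$$
The first inequality is where the sign of $\kappa_f$ is essential.

Choose for $g$ the chord of $\log q$ over $I_k^*$. Use (2.1), flatness, and the bound on $\log(f/q)$ to obtain
$$q(t_k)\,\kappa_f(I_k)^2|I_k|^3\le C\int_{I_k^*}(\sqrt f-\sqrt q)^2+\frac Cn .$$
By Lemma 1 and (2.2), the sum of the right sides over $k$ is at most $Cn^{-4/5}$.

Finally, apply (2.1) on each of the $2^l$ open parts $I'$ of $I_k$. Since $\sum\kappa_f(I')^2\le\kappa_f(I_k)^2$,
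$$\int_{I_k}(\log f-s_l)^2q\le C\,8^{-l}q(t_k)\,\kappa_f(I_k)^2|I_k|^3 .$$
Summing over $k$ gives (3.1). ∎

**Proof of Lemma 5.** The pilot takes $Cn^{1/5}$ bits. Next,
$$\int_{R^c}f\le2Q(R^c)+2H^2(f,q)\le Cn^{-3/4}.$$
With probability at least $1-C/n$, at most $Cn^{1/4}$ observations fall outside $R$, and all of them lie in $[-2n^3,2n^3]$. Their tail cells then take $Cn^{1/4}\log n\le Cd$ bits.

An integer $z$ has a prefix code of length at most $C+2\log_2(1+|z|)$. So $\hat Z_{lj}/\Delta_l$ takes at most $C+2\log_2(1/\Delta_l)+CZ_{lj}^2$ bits. Level $l$ has at most $C2^ln^{1/5}$ coefficients. The total for all coefficients is at most
$$Cn^{1/5}\log n+Cn^{1/5}\sum_{l=1}^L2^l(L-l+1)+C|Z|^2\le Cd+C|Z|^2 .$$

It remains to bound $|Z|^2$. By Bessel's inequality and Lemma 2,
$$|EZ|^2\le n\int_R\frac{(f-q)^2}q\le Cn^{1/5}.$$
Let $\Psi=(\psi_{lj})$. Since $f\le Cq$ on $R$, the covariance matrix $\Sigma$ of $\Psi(x_1)$ has norm at most $C$. Hence $\operatorname{tr}\Sigma$ and $\operatorname{tr}\Sigma^2$ are at most $Cd$.

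If $x$ lies in a knot interval $I'$ of $\mathcal S_L$, then Lemma 1 and (2.3) give
$$|\Psi(x)|^2=\sup\Big\{g(x)^2:\ g\in\mathcal S_L,\ \int g^2q=1\Big\}\le\frac C{Q(I')}\le C2^Ln^{5/6}\le Cn .$$
Put $\eta=\Psi(x_1)-E\Psi(x_1)$. Expanding the square, we obtain
$$E|Z-EZ|^2\le Cd,\qquad\operatorname{Var}\big(|Z-EZ|^2\big)\le2\operatorname{tr}\Sigma^2+\frac{E|\eta|^4}n\le Cd .$$
By Chebyshev's inequality, $|Z|^2\le Cd$ with probability at least $1-C/d$. ∎

**Proof of Lemma 6.** Constants in this proof may depend on $a_0$ and $A$. Let $P$ and $P'$ be the laws of the two samples, and let $\mathsf L=\prod_i(1+u(X_i))$ be their likelihood ratio. Expectations are taken under $P$.

Put $m_j=\int u^jf$. Then $m_1=0$, and $n|m_j|\le C\lambda^j$ for $j=2,3,4$. For $0\le k\le4$,
$$E\mathsf L^k=1+\binom k2nm_2+\binom k3nm_3+O(\lambda^4).$$
The fourth difference in $k$ gives $E(\mathsf L-1)^4\le C\lambda^4$. Also
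$$E(\mathsf L-1-U)^2=E\mathsf L^2-1-nm_2\le C\lambda^4 .$$
Let $Y=(\mathsf L-1)/\lambda$ and $\bar Y=E[Y\mid S]$. If $\lambda_0\le1$ is small enough, then
$$EY^4\le C,\qquad E(Y-\bar Y)^2\ge a_0/2 .$$

Let $\Gamma(y)=\sqrt{1+y^2}$. The event $\max(|Y|,|\bar Y|)>b$ contributes at most $C/b^2$ to $E(Y-\bar Y)^2$, and $\Gamma''\ge(1+b^2)^{-3/2}$ on $[-b,b]$. Taking $b$ to be a large constant gives
$$E\Gamma(Y)-E\Gamma(\bar Y)=E\big[\Gamma(Y)-\Gamma(\bar Y)-\Gamma'(\bar Y)(Y-\bar Y)\big]\ge c. \tag{A.4}$$

Suppose that a reconstruction from $S$ has error at most $\varepsilon$ under both $P$ and $P'$. The functions $g_0=1/\Gamma(Y)$ and $g_1=Y/\Gamma(Y)$ of the sample satisfy $g_0^2+g_1^2=1$, and
$$E\Gamma(Y)=E_Pg_0+\lambda^{-1}(E_{P'}g_1-E_Pg_1).$$
Put $\bar g_i(S)=E[g_i(X^*)\mid S]$. Then $\bar g_0^2+\bar g_1^2\le1$, so
$$E\Gamma(\bar Y)\ge E[\bar g_0+\bar Y\bar g_1]=E_P\bar g_0+\lambda^{-1}(E_{P'}\bar g_1-E_P\bar g_1).$$
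Each of the last three expectations is within $2\varepsilon$ of the corresponding expectation of $g_i$. Hence $E\Gamma(Y)-E\Gamma(\bar Y)\le6\varepsilon/\lambda$. Comparison with (A.4) gives $\varepsilon\ge c_0\lambda$. ∎
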